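# Randomized Sliding-Window Approximation Schemes Need Not Extend to Correlated Aggregates, Even with Multiple Passes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A correlated aggregate applies a statistic to the stream tuples $(x,y)$ with $y\le c$, where $c$ is revealed afterwards. If the tuples arrive in non-increasing order of $y$, this is a sliding-window query. We ask whether an accurate small-space algorithm for that order implies one for arbitrary order.

For randomized algorithms it does not, and a few extra passes do not repair the loss. For every $p$ up to a constant multiple of $\log n/\log\log n$, we construct a monotone statistic on multisets of $O(\log^2 n)$-bit identifiers, with values in $[1,n]$. On ordered streams of length $n$ it can be $(1\pm\epsilon)$-approximated in one pass and $\mathrm{poly}(\epsilon^{-1}\log n)$ bits, for all $\epsilon\ge n^{-c_0/p}$, where $c_0>0$ is an absolute constant. On arbitrary streams, telling the value $1$ from the value $n$ in $p$ passes takes $n^{c_0/p}$ bits. This exponent is optimal for monotone statistics up to the constant.

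We also show that the gap cannot occur for smooth statistics. Every polynomially bounded smooth statistic with an ordinary streaming algorithm has a one-pass correlated summary, and the algorithm need not be mergeable.

## I. INTRODUCTION

Consider a stream of at most $n$ tuples $(x,y)$, where $x$ is an identifier and $y\in[n]=\{0,\dots,n-1\}$. Let $A_c$ be the multiset of identifiers whose tuples have $y\le c$. A *statistic* is a real function $f$ of multisets. It is *monotone* if $f(A)\le f(B)$ whenever $A\subseteq B$. A *correlated summary* is built without knowing $c$ and must then estimate $f(A_c)$.

Call the stream *synchronous* if its $y$-values are non-increasing. Then $y$ plays the role of age, and $A_c$ is a sliding window, that is, a suffix of the stream. Arbitrary streams correspond to sliding windows whose tuples are delayed in transit.

Tirthapura and Woodruff [1] gave a general construction of correlated summaries. It requires a mergeable sketch, superadditivity, and further regularity conditions. They also gave a binary search that uses logarithmically many passes, and showed that nearly that many are needed when tuples can be deleted.

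One condition is plainly necessary for a correlated summary: the statistic must have a good algorithm on synchronous streams. If this were also sufficient, every sliding-window approximation scheme would carry over to correlated aggregation. We show that it is not sufficient. In the worst case, such a scheme gives essentially no advantage over multipass search, even without deletions.

We take $n$ to be a power of two, and $\log$ is to base two. An $(\epsilon,\delta)$-estimator has relative error at most $\epsilon$ with probability at least $1-\delta$. The stream and the query do not depend on the algorithm's coins. Space means the number of bits retained between tuples, and we make no claims about running time.

### A. Contributions

*a) A Multipass Separation for Approximation Schemes:* Our main result is the following.

**Theorem 1:** There are absolute constants $c_0,C>0$ such that, for all large $n$ and every integer $1\le p\le c_0\log n/\log\log n$, there is a monotone statistic $f$ on identifiers of $O(\log^2 n)$ bits, with values in $[1,n]$, that has both properties below.

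1. For every $\epsilon\in[n^{-c_0/p},1)$, a one-pass algorithm with $(\epsilon^{-1}\log n)^C$ bits gives an $(\epsilon,1/n)$-estimator of $f(A_c)$ on every synchronous stream.
2. Suppose a randomized algorithm makes $p$ passes over an arbitrary stream, then receives $c$, and distinguishes $f(A_c)=1$ from $f(A_c)=n$ with probability $2/3$. Then it uses at least $n^{c_0/p}$ bits.

For fixed $p$, smaller values of $\epsilon$ can be handled by storing the stream. So $f$ then has a $\mathrm{poly}(\epsilon^{-1}\log n)$-space scheme for *all* $\epsilon$. For $p=o(\log n/\log\log n)$, the lower bound exceeds every power of $\log n$.

The statistic is constructed for this purpose and depends on $p$. It is defined on all multisets, so the result relies on no promise about the input and no dependence of $f$ on order. The tradeoff $n^{\Theta(1/p)}$ is tight (Theorem 3).

*b) General Scheme for Smooth Statistics:* The standard source of sliding-window schemes is the smooth histogram of Braverman and Ostrovsky [3]. We show that smooth statistics do have one-pass correlated summaries (Theorem 2). This includes the non-negative statistics covered by the general scheme of [1], and needs neither superadditivity nor mergeability.

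*c) Why Order Helps:* Our statistic compares attributes of the identifiers with a secret threshold. The secret is encoded across many coordinates, and extracting it takes many adaptive lookups. If a synchronous stream has many window boundaries that might matter, it must revisit the coordinates many times. These visits serve as extra passes, so the algorithm learns the secret before it has to forget anything important. An arbitrary stream can instead deliver the coordinates group by group.

The statistic itself must still be computable in one pass, so the input also carries a locally checkable certificate of the secret. We use $p$ secrets and hide each certificate behind the preceding secret. Each pass then uncovers only one of them.

### B. Related Work

Sliding windows were introduced by Datar et al. [2]. General reductions from them to ordinary streams appear in [3], [4]. Sums, quantiles and frequent items on asynchronous streams were studied in [5], [6], [7], and the general treatment closest to ours is [1].

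Blank et al. [8] study items with arbitrary expiration times. They ask which problems are harder than when items expire in arrival order, and remark that smooth histograms appear not to apply. Theorems 1 and 2 address these two points. Alexandru and Konrad [9] prove a different separation, between ordinary streams and synchronous windows, at constant approximation factors.

Several of our tools are borrowed. The dyadic tree in Section II follows [6], [1]. Lemma 5 is a small-advantage form of the pointer-chasing bound of Nisan and Wigderson [10]. Decoding along a line with one known value as advice is due to Sudan, Trevisan and Vadhan [11]. Our certificates are holographic proofs in the sense of [12], built from [13], [14], and placing a proof in a stream goes back to annotated streams [15]. The lower bound combines round elimination [16] with bits planted across many players, as in the chained index problem [17].

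**Roadmap:** Section II treats smooth statistics. Section III constructs the statistic of Theorem 1 and proves part 1. Section IV proves part 2 and the matching upper bound.

## II. CORRELATED ESTIMATION OF SMOOTH STATISTICS

We write $A+B$ for multiset union.

**Definition 1** ([3]): A monotone statistic with values in $\{0\}\cup[1,f_{\max}]$ is *smooth* if for every $\alpha\in(0,1)$ there is $\beta(\alpha)\in(0,\alpha]$ with the following property. Whenever $A\subseteq B$ and $f(A)\ge(1-\beta(\alpha))f(B)$, we have $f(A+C)\ge(1-\alpha)f(B+C)$ for all $C$.

For non-negative $f$, Conditions II and IV of [1] give this property with $\beta=c_2^f$. Indeed, Condition II yields $f(B-A)\le\beta f(B)\le\beta f(B+C)$, and then Condition IV applies. Monotone submodular statistics have the property with $\beta(\alpha)=\alpha$.

**Theorem 2:** Let $f$ be smooth, with $f_{\max}\ge2$. Suppose an ordinary streaming algorithm $\mathcal A$ gives an $(\upsilon,\gamma)$-estimator of $f$ using $s(\upsilon,\gamma)$ bits. Put $\beta=\beta(\epsilon/(2\log n))$. Then there is a one-pass correlated summary giving an $(\epsilon,\delta)$-estimator, of size
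$$O\Big(\beta^{-1}\log n\,\log f_{\max}\cdot\big[s\big(\beta/8,\ \delta(n+1)^{-\log n-2}\big)+\log n\big]\Big).$$

The small failure probability costs only a factor $O(\log^2n+\log(1/\delta))$, by taking medians.

### A. Algorithm Description

We keep a binary tree of dyadic intervals $[l,r)$ with root $[0,n)$. Each endpoint $e$ of a leaf holds a copy of $\mathcal A$. Let $R_e$ be the multiset that this copy has received, and $\mathrm{est}_e$ its estimate. Initially there is only the root, with two empty copies. All copies use the same initial coins and the same fresh coins at each time step.

**Algorithm 1:** When $(x,y)$ arrives

1. Repeatedly halve the leaf containing $y$ until it is $[y,y+1)$. Each new midpoint receives a duplicate of the copy at the left endpoint.
2. Feed $x$ to the copy at every endpoint $e>y$.
3. Going down from the root, turn each internal node $[l,r)$ with $\mathrm{est}_l\ge(1-\beta/2)\mathrm{est}_r$ into a leaf.

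A query $c$ is answered by $\mathrm{est}_e$ for the largest endpoint $e\le c+1$.

### B. Algorithm Correctness

*Proof of Theorem 2:* The sequence received by a copy depends on earlier estimates, so we first bound the number of possibilities. A midpoint $e$ is always duplicated from the endpoint obtained by clearing the lowest nonzero bit of $e$. Its sequence is therefore determined by $e$, the current time, and at most $\log n$ duplication times. There are at most $(n+1)^{\log n+2}$ such choices. With probability $1-\delta$, the estimates for all of them have relative error at most $\beta/8$. Assume this event.

The multisets $R_e$ are nested in the order of their endpoints. A node collapsed in step 3 has $f(R_l)\ge(1-\beta)f(R_r)$. A surviving internal node has $f(R_l)<(1-\beta/5)f(R_r)$. Hence each depth has $O(\beta^{-1}\log f_{\max})$ internal nodes. This gives the space bound, and the algorithm aborts if the bound is ever exceeded.

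Let $\alpha=\epsilon/(2\log n)$. Write $A\preceq_u B$ if $A\subseteq B$ and $f(A+C)\ge(1-\alpha)^uf(B+C)$ for all $C$. Indices add when these relations are composed. The relation survives adding the same item to both sides. It also survives replacing $B$ by a multiset between $A$ and $B$. We maintain two invariants.

- Every leaf $[l,r)$ of length greater than one has $R_l\preceq_1R_r$.
- The midpoint $e$ of an internal node of depth $u-1$ has $R_e\preceq_uA_{e-1}$. Also $R_0=\emptyset$ and $R_n=A_{n-1}$.

When a leaf $[l,r)$ of depth $u-1$ is halved at $e$, we have
$$R_e=R_l\preceq_1R_r\preceq_{u-1}A_{r-1},\qquad R_l\subseteq A_{e-1}\subseteq A_{r-1}.$$
So step 1 preserves both invariants. In step 2, $x$ is added to both sides or to neither side of each relation. Step 3 preserves the invariants by smoothness.

The displayed argument also applies when $c+1$ lies strictly inside a leaf. So the copy answering the query has $R_e\preceq_{\log n}A_c$. Since $(1-\alpha)^{\log n}\ge1-\epsilon/2$, the theorem follows. ∎

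## III. A STATISTIC THAT IS EASY ON SYNCHRONOUS STREAMS

### A. The Statistic

Let $G\ge p$ be a large integer such that $\log G$ is a power of two. Set
$$h=2p+1,\quad W=G^{20},\quad L=G^{32},\quad N=L^4,\quad P=G^{c_1},\quad B=G^8P^2,\quad Y=B^p.$$
Here $c_1$ is the absolute integer constant of Lemma 1 below. For large $G$ we have $\log Y\le G^2$.

Fix an absolute constant $c_2$ such that $G^{c_2p}$ bounds both $(GN)^p$ and $P+pGPNY$. Given $n$, take the largest admissible $G$ with $G^{c_2p}\le n$, and put $c_0=1/(26c_2)$. Successive admissible values of $G$ are obtained by squaring. So in the range of Theorem 1,
$$G\ge n^{13c_0/p},\qquad n^{c_0/p}\ge\log n\ge p. \tag{1}$$

*Sharing a threshold.* A *chase* consists of tables $T_1,\dots,T_{h-1}:[W]\to[W]$ and $T_h:[W]\to\{0,1\}$. Its *value* is $T_h(\cdots T_1(0)\cdots)$.

A *sharing* of $\Theta\in[Y]$ has one chase for each pair $g<g'$ in $[G]$ and each bit of $\Theta$, and the value of the chase is that bit. Its odd-numbered tables belong to *group* $g$ and its even-numbered tables to group $g'$. The tables of group $g$ have at most $3G^{24}$ entries in total. We write them, padded with zeros, as a *message* $m_g$ of $L$ entries with $\log W$ bits each. Any two messages determine $\Theta$ through $\Lambda=h\log Y=O(\log^2n)$ adaptive lookups.

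*Encoding the messages.* Let $\ell=\log N$, which is a power of two. For each $e\in\{4,8,16,\dots,\ell\}$, put $q=2^e$ and fix $H\subset\mathbb F_q$ of size $q^{1/4}$. Identify $[L]$ with $H^{\ell/e}$ and $[N]$ with $\mathbb F_q^{\ell/e}$.

Interpolate each bit of the entries of $m_g$ by a polynomial of individual degree less than $|H|$. This gives a vector-valued polynomial $m_g^{(q)}$ of total degree at most $\ell q^{1/4}$. Using several field sizes lets one statistic serve all accuracies.

A *coordinate* is a pair $k=(g,z)\in K=[G]\times[N]$. Its *symbol* $\sigma_k$ lists $m_g^{(q)}(z)$ for all these $q$, and has $O(\log^2G)$ bits. A *valid word* is a string $w=(\Theta,(\sigma_k)_{k\in K})$ obtained in this way from a sharing of $\Theta$. We write $\Theta(w)$ and $\sigma_k(w)$ for its parts.

*Certificates.* We use two published results.

**Fact 1** (locally decodable codes; [12], [18, Ch. 19]): There is $\delta_0>0$ and, for each $M$, a binary linear code $\mathrm{Enc}$ of dimension $M$ and length $\mathrm{poly}(M)$ with the following property. A nonadaptive decoder using $\mathrm{polylog}\,M$ queries and coins recovers any requested bit of $w$ with probability $2/3$ from any string within relative distance $\delta_0$ of $\mathrm{Enc}(w)$. It never errs on $\mathrm{Enc}(w)$ itself.

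**Fact 2** (PCPs of proximity; [13], [14]): For fixed $\delta_0>0$, every Boolean circuit of size $M$ has a nonadaptive verifier that uses $O(\log M)$ coins and makes $O(1)$ queries to an input and to a proof of length $\mathrm{poly}(M)$. Each satisfying input has a proof that is always accepted. An input that is $\delta_0$-far from every satisfying input is rejected with probability at least $1/2$, whatever the proof.

**Lemma 1:** For an absolute constant $c_1$, there is a procedure $\mathrm{Open}(k)$ that uses $\mathrm{polylog}\,n$ coins, nonadaptively reads at most $u=\mathrm{polylog}\,n$ bits of a string $\pi\in\{0,1\}^P$, and satisfies the following.

1. Each valid $w$ has a certificate $\pi(w)$ on which $\mathrm{Open}(k)$ always returns $(\Theta(w),\sigma_k(w))$.
2. Each $\pi$ has a valid word $w(\pi)$ such that, for every $k$, the output is $\bot$ or $(\Theta(w(\pi)),\sigma_k(w(\pi)))$ with probability at least $1-n^{-2}$.

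*Proof:* Since $p\le G$ and $\log Y\le G^2$, a circuit of size $G^{O(1)}$, with an absolute exponent, recognizes the encodings of valid words. It inverts $\mathrm{Enc}$, reads off the messages, and recomputes the symbols and the chases. Let $\pi(w)$ be $\mathrm{Enc}(w)$ followed by its proof from Fact 2, padded to length $P$.

The procedure runs the verifier $2\log n$ times and returns $\bot$ if any run rejects. Otherwise it decodes each requested bit by a majority of $O(\log n)$ runs of the decoder. If the first part of $\pi$ is within $\delta_0$ of the encoding of a valid word, let $w(\pi)$ be that word. Otherwise any valid word will do. ∎

*Identifiers.* There are $p+1$ *tracks*. An identifier of track $0$ is $(0,j,b)$, with $j\in[P]$ and $b\in\{0,1\}$. An identifier of track $i\in\{1,\dots,p\}$ is $(i,k,\sigma,j,b,a)$. Here $k$ is a coordinate, $\sigma$ is any string of symbol length, and $a\in[Y]$ is called the *level*.

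We define $f$ through a randomized test on a multiset $A$. The test reads *registers*, which are sets determined by $A$. Reading an empty register halts the test with output $0$. Reading a register with two or more elements halts it with output $1$. Otherwise the read returns the unique element.

**Algorithm 2:** The test on $A$

1. Choose $k_1,\dots,k_p\in K$ independently and uniformly. Let $\mathrm{Reg}_0(j)=\{b:(0,j,b)\in A\}$.
2. For $i=1,\dots,p$:
   - Run $\mathrm{Open}(k_i)$, answering a query to bit $j$ by reading $\mathrm{Reg}_{i-1}(j)$. If it returns $\bot$, output $0$. Otherwise let it return $(\Theta,\sigma)$.
   - Read the *symbol register* $\{\sigma':\text{some }(i,k_i,\sigma',\cdot,\cdot,\cdot)\in A\}$. If the value is not $\sigma$, output $0$.
   - Let $\mathrm{Reg}_i(j)=\{b:\text{some }(i,k_i,\cdot,j,b,a)\in A\text{ has }a\ge\Theta\}$.
3. Read $\mathrm{Reg}_p(0)$ and output its value.

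Let $F(A)$ be the probability of output $1$, and define
$$f(A)=n^{F(A)}.$$

**Lemma 2:** The statistic $f$ is monotone.

*Proof:* Fix coins for which the test outputs $1$ on $A$. Every register it reads is nonempty. On a larger multiset these registers can only grow. So the run either stays the same or halts earlier with output $1$. ∎

### B. Algorithm Description

Let $J_i$ be the set of positions queried by $\mathrm{Open}(k_{i+1})$, and let $J_p=\{0\}$. We call $(k_i,J_i)$ the *probe* of the test in track $i$. It depends only on the coins, and it is independent of $k_1,\dots,k_{i-1}$.

For $\epsilon\ge n^{-c_0/p}$, set
$$\eta=\frac{\epsilon}{40p\ln n},\qquad \gamma=\frac{\eta^2}{16},\qquad Q=\Big\lceil\frac{2\Lambda}{\gamma^2}\Big\rceil,\qquad \zeta=\frac{\gamma^2}{16\Lambda Q},$$
$$M=\Big\lceil\frac{20\ln n}{\gamma^2}\Big\rceil,\qquad \omega=\Big\lceil\max\Big(\frac Q\eta,\,2uM\Big)\Big\rceil,\qquad \Gamma=\Big\lceil\frac{4\omega}{\eta}\Big\rceil .$$
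We have $8/\gamma^2=O((\epsilon^{-1}\log^2n)^4)$, so (1) gives $G\ge8/\gamma^2$ for large $n$.

Let $q$ be the smallest of our field sizes such that
$$(q-1)\zeta^2\ge5d,\qquad\text{where }d=\ell q^{1/4}. \tag{2}$$
Such a size exists, because $\zeta^{-2}=O(G^{16})$ and so $q=N$ qualifies. Successive sizes are obtained by squaring, so $q=\mathrm{poly}(\epsilon^{-1}\log n)$.

The algorithm draws the coins for $M$ independent *trials* of the test. It will emulate each trial on the *window*, the suffix of tuples with $y\le c$.

*Exact registers.* For every position $j$ that a trial queries in track $0$, and each $b$, store the $y$-value of the latest $(0,j,b)$. For every symbol register of a trial, store the latest symbol with its $y$-value, and the $y$-value of the latest tuple carrying a different symbol. These data determine the outcome of reading such registers in any window.

The remaining registers depend on unknown thresholds. For each track $i\ge1$ we keep the following two structures. In describing them, a tuple *touches* $k$ if its identifier has track $i$ and coordinate $k$.

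*Decoders.* There are $M$ independent decoders. They use only the $\mathbb F_q$ part of each symbol. A decoder picks two independent uniform *anchors* $(g,z),(g',z')\in K$ and remembers the latest symbol at each. If $g=g'$, it does nothing. Otherwise it tries to perform the $\Lambda$ lookups that recover a threshold from $m_g$ and $m_{g'}$.

Consider a lookup of entry $x$ of $m_g$; the case of $m_{g'}$ is symmetric. From the time it starts, the lookup records the latest symbol at $(g,x+\lambda(z-x))$ for each $\lambda\in\mathbb F_q^*$. A vector-valued univariate polynomial $\phi$ of degree at most $d$ is *eligible* if

- it agrees with the record at $\zeta(q-1)$ or more values of $\lambda$, and
- $\phi(1)$ equals the latest symbol at the anchor $(g,z)$.

The first lookup starts with the stream and is *pending*. After each tuple the decoder updates its records and does two things.

1. If some adopted polynomial is no longer eligible, the earliest such lookup becomes pending and keeps its record. All later lookups are discarded.
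2. If the pending lookup has an eligible polynomial, it adopts one, say $\phi$, and takes $\phi(0)$ as the entry. A malformed entry is treated as zero. The next lookup, if there is one, then starts as pending with an empty record.

While all $\Lambda$ lookups hold polynomials, the decoder *proposes* the resulting threshold.

*Blocks.* Draw $M$ further independent probes for track $i$, called *pilots*. Maintain a partition of the stream so far into at most $\Gamma$ consecutive blocks. Each block stores its first $y$-value. For each probe $(k,J)$ of a pilot or a trial, it also stores whether it touches $k$, and the largest level of an identifier $(i,k,\cdot,j,b,\cdot)$ in it, for each $j\in J$ and each $b$. The data of adjacent blocks can be merged.

Each arriving tuple forms a new block. If there are now $\Gamma+1$ blocks, then, after the decoders are updated, each pilot $(k,J)$ *marks*

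- the last $\omega$ blocks that touch $k$, and
- for each proposed $\Theta$, each $j\in J$ and each $b$, the last block containing some $(i,k,\cdot,j,b,a)$ with $a\ge\Theta$.

A pilot marks at most $\omega+2uM\le2\omega$ blocks. So for some adjacent pair, at most a fraction $4\omega/\Gamma\le\eta$ of the pilots mark either block. We merge such a pair.

*Queries.* Emulate each trial, computing $\mathrm{Reg}_i$ for $i\ge1$ from the blocks that lie entirely in the window. Return $n^{\hat F}$, where $\hat F$ is the average output.

All parameters of the algorithm are bounded by fixed polynomials in $\epsilon^{-1}\log n$, and therefore so is the space.

### C. Algorithm Correctness

Fix a synchronous stream and a query. For a track $i\ge1$ and a valid word $w$, let $V(w)$ be the set of coordinates $k$ that are touched in the window, and touched there only with the symbol $\sigma_k(w)$.

A time interval in the window is *heavy* if it touches at least $\gamma|K|$ coordinates of $V(w)$. Starting at the beginning of the window, repeatedly cut off the shortest heavy interval, and call these intervals *epochs*. Let $t(w)$ be the end of the $Q$th epoch, or $\infty$ if there is none. None of these objects depends on the algorithm's coins.

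**Lemma 3:** If $t(w)<\infty$, then with probability at least $\gamma^2/4$ a given decoder proposes $\Theta(w)$ at every time from $t(w)$ on.

*Proof:* For $1\le s\le Q$, let $U_s\subseteq V(w)$ be the set of coordinates of $V(w)$ touched in epoch $s$. Call $s$ *useful* if both anchors lie in $U_s$. The expected number of useful epochs is at least $\gamma^2Q$. So with probability at least $\gamma^2/2$ there are at least $\gamma^2Q/2\ge\Lambda$ of them.

Condition on $g\ne g'$ and on their values. The correct lookups into the messages of $w$ are now fixed. Fix one of them, say entry $x$ of $m_g$, and fix an epoch $s$. The *true polynomial* of the lookup is the restriction of $m_g^{(q)}$ to its line. Generate $z=x+\lambda_0v$, with $v$ a uniform vector and $\lambda_0$ uniform in $\mathbb F_q^*$. Up to rescaling the parameter, the line is $\lambda\mapsto x+\lambda v$, with the anchor at $\lambda_0$. We bound two failure events for each fixed $v$.

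(a) *The anchor lies in $U_s$, but fewer than $\zeta(q-1)$ nonzero parameters give points of $U_s$.* Since $\lambda_0$ is uniform, this has probability at most $\zeta$.

(b) Let $\mathcal L$ be the set of polynomials of degree at most $d$ that agree, at $\zeta(q-1)$ or more nonzero parameters, with the latest symbols on the line at the end of epoch $s$. The event is that *a member of $\mathcal L$ other than the true polynomial agrees with the true polynomial at $\lambda_0$.*

Distinct polynomials agree in at most $d$ places. If $\mathcal L$ had $\lceil2/\zeta\rceil\le3/\zeta$ members, their agreement sets would cover at least
$$2(q-1)-\frac{9d}{2\zeta^2}>q-1$$
parameters, by (2). Hence $|\mathcal L|\le2/\zeta$, and event (b) has probability at most $2d/(\zeta(q-1))\le\zeta$.

Take a union bound over lookups and epochs. With probability at least
$$\gamma^2/2-1/G-2\zeta\Lambda Q\ge\gamma^2/4,$$
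we have $g\neq g'$, no failure event occurs, and there are useful epochs $s_1<\dots<s_\Lambda$.

We claim that, from the end of epoch $s_r$ on, the first $r$ lookups hold their true polynomials. By induction, lookup $r$ has the correct address before epoch $s_r$ begins and is never discarded afterwards.

At the end of that epoch its true polynomial is eligible, because (a) did not occur. It remains eligible, because coordinates of $V(w)$ receive no wrong symbol in the window. Every recorded symbol is the latest one at its coordinate. So every polynomial eligible at the end of the epoch belongs to $\mathcal L$, and it agrees with the true polynomial at the anchor. Because (b) did not occur, it is the true polynomial. The lookup therefore holds the true polynomial at that time and keeps it. ∎

At most one block of track $i$ straddles the start of the window. Suppose there is one, call it $Z$, and let $t$ be its last time. A probe $(k,J)$ is *bad for $(w,t)$* if $k\in V(w)$ and, for some $j\in J$ and some $b$, the window contains an identifier $(i,k,\cdot,j,b,a)$ with $a\ge\Theta(w)$, but none after time $t$. If no block straddles the start, no probe is bad.

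**Lemma 4:** Fix at most $n$ valid words for each track. With probability $1-1/(2n)$ over the decoders and pilots, the following holds for every track and each of its words $w$: a fresh probe is bad for $(w,t)$ with probability at most $4\eta$.

*Proof:* By Lemma 3, Hoeffding's inequality and a union bound, with the stated probability we have the following for all the given tracks and words.

1. If $t(w)<\infty$, then $\Theta(w)$ is proposed at all times from $t(w)$ on.
2. For every possible value of $t$, the fraction of bad pilots is within $\gamma$ of the probability that a fresh probe is bad.
3. For every interval in the window that is not heavy, at most a $2\gamma$ fraction of the pilots have a coordinate that lies in $V(w)$ and is touched by the interval.

Indeed, the first statement fails with probability at most $n^{-5}$ per word. The other two comprise $O(n^2)$ events per word, each failing with probability at most $2e^{-2M\gamma^2}\le2n^{-40}$.

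The block $Z$ has at least two tuples, so it was formed by a merge at some time $t'\ge t$. At most an $\eta$ fraction of the pilots marked either of the merged blocks.

Suppose $t'\ge t(w)$. Then $\Theta(w)$ was proposed at time $t'$. For a bad pilot, the last occurrence of the identifiers witnessing badness lies in $Z$, so the pilot marked one of the merged blocks. The bad fraction is at most $\eta$.

Suppose instead that $t'<t(w)$. A bad pilot has its coordinate in $V(w)$, and $Z$ touches that coordinate. If it marked neither merged block, then at time $t'$ at least $\omega$ blocks after $Z$ touched the coordinate. The blocks after $Z$ are disjoint intervals of the window. Fewer than $Q$ of them are heavy, since otherwise the $Q$th epoch would have ended by time $t'$. Counting incidences between pilots and these blocks, the fraction of such pilots is at most
$$\frac{Q+2\gamma\Gamma}{\omega}\le\eta+\frac{10\gamma}{\eta}\le2\eta .$$

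In both cases at most a $3\eta$ fraction of the pilots is bad. Statement 2 completes the proof. ∎

*Proof of Theorem 1, part 1:* Given the window and $k_1,\dots,k_p$, define ideal words recursively. Let $\pi_i$ list the values of the singleton registers $\mathrm{Reg}_{i-1}(j)$, with zeros elsewhere. Let $w_i=w(\pi_i)$, and define $\mathrm{Reg}_i$ using the threshold $\Theta(w_i)$.

The word $w_i$ depends only on $k_1,\dots,k_{i-1}$, so it has at most $|K|^p\le n$ possible values. Apply Lemma 4 to these words, and fix decoders and pilots for which its conclusion holds. This fixes the block boundaries and leaves the trials independent.

Consider one trial. Except with probability $pn^{-2}$, each $\mathrm{Open}(k_i)$ on $\pi_i$ returns $\bot$ or $(\Theta(w_i),\sigma_{k_i}(w_i))$. The probe $(k_i,J_i)$ is independent of $w_i$. So except with probability $4p\eta$, no probe is bad for its ideal word.

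Outside these events, the emulation agrees with the true test step by step. To see this, note that the test reads $\mathrm{Reg}_i$ only after obtaining the threshold $\Theta(w_i)$ and finding the symbol register equal to $\{\sigma_{k_i}(w_i)\}$. The latter means $k_i\in V(w_i)$. Since the probe is not bad, omitting the straddling block changes none of the registers that are read.

By Hoeffding's inequality for the trials, with overall probability at least $1-1/n$,
$$|\hat F-F(A_c)|\le4p\eta+pn^{-2}+\gamma\le6p\eta<\frac{\epsilon}{2\ln n}.$$
Hence $n^{\hat F}$ is within a factor $1\pm\epsilon$ of $f(A_c)$. ∎

## IV. ASYNCHRONY IN A STREAM

### A. Lower Bound

Distances between distributions are total variation distances. We use the following consequence of the superadditivity of information for independent variables, together with Pinsker's and Jensen's inequalities.

**Fact 3:** Let $X_0,\dots,X_{r-1}$ be independent and uniform, and let $Z$ have entropy at most $s$ bits. On average over $Z$ and an independent uniform $v\in[r]$, the law of $X_v$ given $Z$ is within $\sqrt{s/r}$ of uniform.

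**Lemma 5:** Alice holds the odd tables of a uniformly random chase and Bob holds the even tables. They run a deterministic protocol with $h$ alternating messages, Bob speaking first, and $s$ bits in total. Conditioning on the value of the chase changes the law of the transcript by at most $h\sqrt{(s+h\log W)/W}$.

*Proof:* Put $v_0=0$ and $v_r=T_r(v_{r-1})$. Let $Z_r$ consist of the first $r$ messages and $v_0,\dots,v_{r-1}$. Let $\delta_r$ be the expected distance from uniform of $v_r$ given $Z_r$. Then $\delta_1=0$.

Fixing $Z_r$ restricts the inputs to a rectangle, so they remain independent. Both $v_r$ and message $r+1$ are then determined by the holder of $T_r$, while the other player holds $T_{r+1}$. Thus the law of $v_{r+1}$ given $Z_{r+1}$ is the law of $T_{r+1}(v)$ given $Z_r$, evaluated at $v=v_r$.

Replacing $v_r$ by an independent uniform index costs at most $\delta_r$. So Fact 3 gives
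$$\delta_{r+1}\le\delta_r+\sqrt{(s+h\log W)/W}.$$
Finally, $v_h$ is a uniform bit. By Bayes' rule, conditioning on it changes the law of the transcript by at most $\delta_h$. ∎

*The hard streams.* Fix a bit $\xi$. Choose $\theta\in[Y]$ uniformly, and let $\theta_1,\dots,\theta_p$ be its base-$B$ digits, most significant first. Let $\Theta_i$ be $\theta$ rounded down to a multiple of $B^{p-i}$.

Independently for each $i$, choose a uniform sharing of $\Theta_i$, and let $w_i$ be its word. Write $m$ for the collection of all their messages. Put $\pi_i=\pi(w_i)$ for $i\le p$, and let $\pi_{p+1}$ consist of $P$ copies of $\xi$.

The *rows* of track $i\ge1$ are the multiples of $B^{p-i}$ in $[Y]$. For each $\kappa=(i,g,j)$, choose an independent uniform *column* $X_\kappa$, which assigns a bit to every row. To *plant* track $i$ is to overwrite $X_{(i,g,j)}(\Theta_i)$ by $\pi_{i+1}(j)$, for all $g$ and $j$. The *segment* of $\kappa$ lists, in a fixed order, the tuples
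$$x=\big(i,\ (g,z),\ \sigma_{(g,z)}(w_i),\ j,\ X_\kappa(a),\ a\big),\qquad y=a,$$
for all $z\in[N]$ and all rows $a$.

Track $0$ is a single segment with $y=0$. It lists the identifiers $(0,j,\pi_1(j))$ if it is planted, and $(0,j,0)$ otherwise.

The stream presents tracks $p,p-1,\dots,0$ in this order. Within a track, segments are ordered by $g$ and then by $j$. The length is at most $P+pGPNY\le n$. For $0\le i\le p+1$, let $\mathcal D_i$ be the distribution in which exactly the tracks $0,\dots,i-1$ are planted.

**Lemma 6:** Under $\mathcal D_{p+1}$, we have $f(A_\theta)=n^\xi$.

*Proof:* The rows of track $i$ present in $A_\theta$ are those up to $\Theta_i$. Each symbol register contains exactly the correct symbol. With threshold $\Theta_i$, only row $\Theta_i$ contributes to $\mathrm{Reg}_i(j)$, so this register is $\{\pi_{i+1}(j)\}$. By induction and Lemma 1, the test obtains every $\Theta_i$ and outputs $\xi$. ∎

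Fix a deterministic $p$-pass algorithm with $S\le G$ bits. Its *transcript* lists its memory state after each segment of each pass. Let $\tau_i$ be the transcript up to the moment just before track $i$ is read in pass $i+1$. In particular, $\tau_p$ is the whole transcript. Let $\Delta_i$ be the distance between the laws of $(\theta,m,\tau_i)$ under $\mathcal D_i$ and $\mathcal D_{i+1}$. Since $\tau_0$ ends before track $0$ is first read, $\Delta_0=0$.

**Lemma 7:** For $1\le i\le p$, we have $\Delta_i\le\Delta_{i-1}+26G^{-2}$.

*Proof:* We bound the effect of planting track $i$ by what the algorithm knows about row $\Theta_i$. We then remove everything that could tell it where this row is.

*Step 1: the effect of planting.* Let $\kappa=(i,g,j)$. Let $\Omega_\kappa$ be the set of columns that, in each of the first $i$ passes, take the algorithm from the recorded state before this segment to the recorded state after it. This set depends only on those states and on the message of group $g$ in track $i$. For $X$ uniform in $\Omega_\kappa$, define
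$$b_\kappa=\Big|\Pr[X(\Theta_i)=1]-\tfrac12\Big|,$$
and put
$$\psi_g=\min\Big(1,\,2\sum_jb_{(i,g,j)}\Big),\qquad \psi=\min\Big(1,\sum_g\psi_g\Big).$$
Track $i$ precedes track $i-1$ in pass $i$. So these quantities are functions of $(\theta,m,\tau_{i-1})$.

Given $\theta$ and $m$, the columns are independent under both $\mathcal D_i$ and $\mathcal D_{i+1}$. The event that $\tau_i$ takes a given value imposes a separate condition on each column. For a column of track $i$, which has been read exactly $i$ times, the condition is $X_\kappa\in\Omega_\kappa$. By Bayes' rule, planting multiplies its probability by at least $1-2b_\kappa$.

Hence each value of $(\theta,m,\tau_i)$ has at least $1-\psi$ times as much probability under $\mathcal D_{i+1}$ as under $\mathcal D_i$. It follows that
$$\Delta_i\le\mathbb E_{\mathcal D_i}\psi\le\Delta_{i-1}+\mathbb E_{\mathcal D_{i-1}}\psi\le\Delta_{i-1}+\sum_g\mathbb E_{\mathcal D_{i-1}}\psi_g. \tag{3}$$

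*Step 2: removing the sharings.* Under $\mathcal D_{i-1}$, the certificates $\pi_i,\dots,\pi_p$ do not occur in the stream. So a chase of a track $i'\ge i$ affects only the symbols of its two groups in that track. Let $\mathcal D'$ be obtained from $\mathcal D_{i-1}$ by replacing all these chases with unconditioned uniform ones, and computing the symbols from the resulting messages. There are at most $pG^2\log Y\le G^5$ such chases.

Fix $g$, and make the replacements one at a time. Consider a chase for groups $g_1<g_2$ of track $i'$. Fix $\theta$, all columns, and all other chases.

In each pass, Alice runs the algorithm through the end of group $g_1$ of track $i'$, and Bob runs the rest. The player who runs group $g$ of track $i$ knows that group's message and the states around its segments. That player can therefore compute $\psi_g$. Using a public random threshold, the player appends to their last message a bit that is $1$ with probability $\psi_g$.

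With an empty first message from Bob, this protocol has $2p+1=h$ messages and at most $2pS+1$ bits. By Lemma 5, the replacement changes $\mathbb E\psi_g$ by at most
$$h\sqrt{\frac{2pS+1+h\log W}{W}}\le3G\sqrt{\frac{63G^2}{G^{20}}}\le24G^{-8}.$$
Summing over the replacements,
$$\mathbb E_{\mathcal D_{i-1}}\psi_g\le\mathbb E_{\mathcal D'}\psi_g+24G^{-3}. \tag{4}$$

*Step 3: a uniformly hidden row.* Under $\mathcal D'$, the digit $\theta_i$ is independent of the earlier digits, the messages and the columns. Fix the earlier digits, the messages, and every column except $X_\kappa$. Then $\Theta_i$ is uniform among $B$ rows, independently of $X_\kappa$.

The transcript $\tau_{i-1}$ is now determined by the $i$ states that follow segment $\kappa$. So it has entropy at most $iS\le G^2$. Given this transcript, $X_\kappa$ is uniform in $\Omega_\kappa$. Fact 3 yields $\mathbb E_{\mathcal D'}b_\kappa\le G/\sqrt B$, and therefore
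$$\mathbb E_{\mathcal D'}\psi_g\le2PG/\sqrt B=2G^{-3}.$$
Together with (3) and (4), this proves the lemma. ∎

*Proof of Theorem 1, part 2:* By Lemma 7 and $p\le G$, we have $\Delta_p\le26/G$ for either value of $\xi$. The distribution $\mathcal D_p$ does not depend on $\xi$. So under $\mathcal D_{p+1}$, the joint laws of the query $\theta$ and the final memory state for $\xi=0$ and $\xi=1$ are within $52/G<1/3$ of each other.

For a randomized algorithm with at most $G$ bits, this holds for every setting of its coins, and hence also on average. By Lemma 6, a correct algorithm distinguishes the two cases with advantage at least $1/3$. It must therefore use more than $G\ge n^{c_0/p}$ bits. ∎

### B. Multipass Upper Bound

The matching upper bound is the multipass search of [1] with a larger branching factor. We include the argument for completeness.

**Theorem 3:** Let $f$ be monotone with values in $[1,n]$. Suppose an $s$-bit ordinary streaming algorithm returns a value between $f$ and $(1+\epsilon)f$ with probability $1-\delta/n$. Then $p$ passes and $O(n^{1/p}\epsilon^{-1}\log n\cdot(s+\log n))$ bits suffice to build a summary that, with probability $1-\delta$, answers every query to within a factor $1+\epsilon$ in either direction.

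*Proof:* Write $\hat f(c)$ for the estimate of $f(A_c)$. Concurrent evaluations at the same $c$ share one run. All searches below refine the same nested grids, so no $c$ is evaluated in two different passes. With probability $1-\delta$ all estimates are accurate. Set $\hat f(-1)=0$ and $\hat f(n)=\infty$.

Let $T$ range over the powers of $1+\epsilon$, from $1$ to the first one exceeding $(1+\epsilon)n$. For each $T$, maintain $l<r$ with $\hat f(l)<T\le\hat f(r)$, starting from $(-1,n)$. In each pass, divide this interval into at most $\lceil(n+1)^{1/p}\rceil$ nearly equal parts and evaluate the new endpoints. Keep a part that satisfies the invariant. After $p$ passes we have $r=l+1$; store this value as $c_T$.

On query $c$, return the largest $T$ with $c_T\le c$, which exists because $c_1=0$. Monotonicity gives $f(A_c)\ge f(A_{c_T})\ge T/(1+\epsilon)$. Since $c<c_{(1+\epsilon)T}$, it also gives $f(A_c)<(1+\epsilon)T$. ∎

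A synchronous algorithm is in particular an ordinary streaming algorithm, by giving all tuples the same $y$-value. So Theorem 3 applies to the statistic of Theorem 1. For constant $\epsilon$, its $p$-pass space complexity on arbitrary streams is $n^{\Theta(1/p)}$, while one pass and polylogarithmic space suffice on synchronous streams.

## REFERENCES

[1] S. Tirthapura and D. P. Woodruff, "A general method for estimating correlated aggregates over a data stream," in *ICDE*, 2012.

[2] M. Datar, A. Gionis, P. Indyk, and R. Motwani, "Maintaining stream statistics over sliding windows," *SIAM J. Comput.*, vol. 31, no. 6, 2002.

[3] V. Braverman and R. Ostrovsky, "Smooth histograms for sliding windows," in *FOCS*, 2007.

[4] R. Krauthgamer and D. Reitblat, "Almost-smooth histograms and sliding-window graph algorithms," arXiv:1904.07957.

[5] B. Xu, S. Tirthapura, and C. Busch, "Sketching asynchronous data streams over sliding windows," *Distributed Computing*, vol. 20, no. 5, 2008.

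[6] C. Busch and S. Tirthapura, "A deterministic algorithm for summarizing asynchronous streams over a sliding window," in *STACS*, 2007.

[7] G. Cormode, F. Korn, and S. Tirthapura, "Time-decaying aggregates in out-of-order streams," in *PODS*, 2008.

[8] L. Blank, S. Cabello, M. T. Hajiaghayi, R. Krauthgamer, S. Mahabadi, A. Nusser, J. M. Phillips, and J. Sauer, "The expiration streaming model: Diameter, k-center, counting, sampling, and friends," arXiv:2509.07587.

[9] C.-M. Alexandru and C. Konrad, "Interval selection in sliding windows," arXiv:2405.09338.

[10] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, no. 1, 1993.

[11] M. Sudan, L. Trevisan, and S. Vadhan, "Pseudorandom generators without the XOR lemma," *J. Comput. Syst. Sci.*, vol. 62, no. 2, 2001.

[12] L. Babai, L. Fortnow, L. Levin, and M. Szegedy, "Checking computations in polylogarithmic time," in *STOC*, 1991.

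[13] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan, "Robust PCPs of proximity, shorter PCPs, and applications to coding," *SIAM J. Comput.*, vol. 36, no. 4, 2006.

[14] I. Dinur and O. Reingold, "Assignment testers: Towards a combinatorial proof of the PCP theorem," *SIAM J. Comput.*, vol. 36, no. 4, 2006.

[15] A. Chakrabarti, G. Cormode, and A. McGregor, "Annotations in data streams," in *ICALP*, 2009.

[16] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, "On data structures and asymmetric communication complexity," *J. Comput. Syst. Sci.*, vol. 57, no. 1, 1998.

[17] G. Cormode, J. Dark, and C. Konrad, "Independent sets in vertex-arrival streams," in *ICALP*, 2019.

[18] S. Arora and B. Barak, *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.
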